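# No Small Summary Fits All: The Memory Cost of Approximating Probabilistic Values Simultaneously

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-for-all estimator samples a utility function once and later reports whichever probabilistic value is requested. The estimator of Li and Yu (2024) does this by keeping a table of $\Theta(n^2)$ numbers, whereas a single value can be estimated in linear space. We determine how much has to be kept. For every family of probabilistic values, we give a formula for the optimal number of bits, up to constant factors in size and accuracy and a near-linear additive term. At Euclidean error $\epsilon$, all probabilistic values need $\Theta(n^2\log\frac1\epsilon)$ bits, so the table is essentially incompressible. All semi-values need $\Theta(n^{3/2}\log^{3/2}\frac1\epsilon)$ bits, as do the weighted Banzhaf values or the Beta Shapley values alone. Semi-values of bounded density need $\Theta(n/\epsilon^2)$ bits when $\epsilon\ge n^{-1/4}$. Explicit estimators attain these rates up to logarithmic factors. Finally, we allow new utility evaluations after the value is chosen. For all probabilistic values and for all semi-values, we determine the resulting trade-off up to logarithmic factors.

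## 1 Introduction

Probabilistic values (Weber, 1988) are standard tools for scoring training data and features. They include the Beta Shapley values (Kwon and Zou, 2022) and the weighted Banzhaf values (Li and Yu, 2023). Which of them suits a task is rarely known beforehand. Li and Yu (2024) therefore proposed the one-sample-fits-all (OFA) estimator. It samples coalitions of the $n$ players once and records a table from which any probabilistic value can be read.

This table has entries for every player and every coalition size, as does that of Kolpaczki et al. (2024). Li, Yu and Low (2026) single out its $\Theta(n^2)$ space as an obstacle at scale, and reduce the space to $\Theta(n)$ for one semi-value fixed before sampling. To our knowledge, no superlinear memory lower bound was known when the choice of value is left open. Existing lower bounds count utility evaluations (Wang and Jia, 2023; Uribarri and Matakos, 2026). Fried (2026) describes the linear information that all these values carry jointly, in the exact setting.

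We characterize the memory of one-for-all estimation for an arbitrary family of values. For utilities in $[-1,1]$ and Euclidean error $\epsilon$, the consequences are as follows.

- All probabilistic values need $\Theta(n^2\log\frac1\epsilon)$ bits. OFA's table is therefore optimal up to the word length.
- All semi-values need $\Theta(n^{3/2}\log^{3/2}\frac1\epsilon)$ bits for $\epsilon\ge e^{-n}$. The same holds for the weighted Banzhaf values alone, and for the Beta Shapley values with $\alpha,\beta\ge1$. Thus a factor of about $\sqrt n$ can be saved, but linear space is impossible.
- Semi-values of density at most $2$ need $\Theta(n/\epsilon^2)$ bits for $\epsilon\ge n^{-1/4}$. Below this threshold, the growth in $1/\epsilon$ becomes polylogarithmic.
- Suppose that $t$ new evaluations are allowed after the value is chosen. Up to logarithmic factors, the first two rates become $\min\{n^2,\frac{n^3}{\epsilon^2t}\}$ and $\min\{n^{3/2},\frac{n^2}{\epsilon\sqrt t}\}$, over the range given in Corollary 1.

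The lower bounds allow unlimited evaluations and computation before the value is chosen, arbitrary nonlinear encodings, and free shared randomness.

Several ideas in the proofs come from elsewhere. Relating metric entropy to widths goes back to Lorentz (1966) and Carl (1981), and our nets of low-rank matrices follow Candès and Plan (2011). Local Taylor expansion is the classical way to cover analytic functions (Kolmogorov and Tikhomirov, 1959). The effective degree $\sqrt{n\log(1/\epsilon)}$ appears in Newman and Rivlin (1976) and, for binomial mixtures, in Vinayak et al. (2019). The rank bound $O(1/\epsilon^2)$ is in the spirit of Frieze and Kannan (1999). Handling stored bits by trying all their values over many instances is the help-bit method (Nisan, Rudich and Saks, 1998).

## 2 Preliminaries

A game is a function $U:2^{[n]}\to[-1,1]$. Let $\phi^+_{i,s}$ and $\phi^-_{i,s}$ be the averages of $U$ over the coalitions of size $s$ that contain $i$ and that omit $i$, respectively. Each $m$ in the probability simplex $\Delta\subset\mathbb R^n$ defines a probabilistic value
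$$\phi^m_i(U)=\sum_{s=1}^n m_s\,(\phi^+_{i,s}-\phi^-_{i,s-1}).$$

Write $\mathrm{bin}_{N,x}(a)=\binom Nx a^x(1-a)^{N-x}$. The weighted Banzhaf value WB-$a$ has $m_s=\mathrm{bin}_{n-1,s-1}(a)$. A semi-value is the mixture of the WB-$a$ under a probability measure $\mu$ on $[0,1]$, and Beta distributions give the Beta Shapley values. We denote the semi-values by $\mathcal S$, and those whose $\mu$ has a density bounded by $2$ by $\mathcal D$. Bounded density is the condition in Proposition 2 of Li and Yu (2024).

**Definition 1.** A *$b$-bit $\epsilon$-summary* for a family $\mathcal M\subseteq\Delta$ consists of an encoder and a decoder that share a random seed. The encoder sees all of $U$ and writes $b$ bits. The decoder receives these bits and some $m\in\mathcal M$, evaluates $U$ adaptively at most $t$ times, and returns $\hat\phi$. For every $U$ and $m$ we require
$$P(\|\hat\phi-\phi^m(U)\|\ge\epsilon)\le\tfrac13 .$$
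The least possible $b$ is $B(\mathcal M,\epsilon,t)$, and $B(\mathcal M,\epsilon)=B(\mathcal M,\epsilon,0)$.

The state of a one-for-all estimator at the end of sampling is a summary with $t=0$. Lower bounds on $B$ are therefore lower bounds on its memory.

Unmarked norms are Euclidean. The symbols $O,\Omega,\Theta$ hide absolute constants. Statements that use them assume $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, for absolute constants $n_0$ and $\epsilon_0$.

## 3 Motivations

**Counting Dimensions.** Each of $\Delta$, $\mathcal S$ and $\mathcal D$ spans $\mathbb R^n$. Knowing any one of these families exactly is therefore the same as knowing all probabilistic values. Linear algebra cannot tell the families apart, and any saving must come from the tolerance $\epsilon$.

**Letting the Summary Depend on the Game.** One could approximate the weight vectors by a fixed subspace and keep one vector of $n$ scores per basis element. An encoder can do more, because it may choose the subspace after seeing the game. This suggests asking how many dimensions the values *of a single game* can occupy at a given accuracy. We show that each such dimension costs $\Theta(n)$ bits per halving of the error.

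**Sampling Again.** A user who is short of memory could keep a small summary and draw more samples once the value is chosen. We include the parameter $t$ to cover this option.

## 4 Main Results

We first separate the game from the value. Let $u_s$ be the average of $U$ over coalitions of size $s$. For $1\le s\le n-1$ and a uniform coalition $S$ of size $s$, put
$$x_S=\mathbf 1_S-\tfrac sn\mathbf 1,\qquad \sigma_s^2=\frac{s(n-s)}{n(n-1)},\qquad c_s(U)=\frac{\mathbb E[U(S)x_S]}{\sigma_s}.$$
Since $\mathbb E[x_Sx_S^\top]=\sigma_s^2(I-\mathbf 1\mathbf 1^\top/n)$, the Cauchy–Schwarz inequality gives $\|c_s(U)\|\le1$. Moreover,
$$\phi^+_{\cdot,s}=u_s\mathbf 1+\tfrac ns\sigma_sc_s(U),\qquad \phi^-_{\cdot,s}=u_s\mathbf 1-\tfrac n{n-s}\sigma_sc_s(U).$$
Hence
$$\phi^m(U)=\sum_{s=1}^{n-1}g_s(m)\,c_s(U)+\bar\phi^m\mathbf 1,\qquad g_s(m)=n\sigma_s\Big(\frac{m_s}s+\frac{m_{s+1}}{n-s}\Big),\tag{1}$$
where $\bar\phi^m=\sum_sm_s(u_s-u_{s-1})$ is a shift common to all players. Note that $g_s(m)\le\sqrt n\,(m_s+m_{s+1})$, so $\sum_sg_s(m)\le2\sqrt n$.

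**Definition 2.** A *configuration* is a tuple $(c_1,\dots,c_{n-1})$ of vectors of norm at most $1$ in a Euclidean space. Its *points* are $v(m)=\sum_sg_s(m)c_s$ for $m\in\mathcal M$. Let $R(\mathcal M,\eta)$ be the least $k$ such that, for every configuration, some linear subspace of dimension at most $k$ is within distance $\eta$ of all its points. Put
$$W(\mathcal M,\epsilon)=\sum_{i\ge0}R(\mathcal M,2^i\epsilon).$$

We always have $R\le n-1$, and $R=0$ once $\eta\ge2\sqrt n$.

**Theorem 1.** *For $n\ge10$, $0<\epsilon\le1$ and every nonempty $\mathcal M\subseteq\Delta$,*
$$\frac n{18}\,W(\mathcal M,320\epsilon)\ \le\ B(\mathcal M,\epsilon)\ \le\ 11n\,W(\mathcal M,\epsilon/32)+O\big(n\log\tfrac n\epsilon\big).$$
*If $\mathcal M\subseteq\mathcal S$, the last term can be replaced by $O(\sqrt n\log^{3/2}\frac n\epsilon)$.*

The summary in the upper bound is deterministic, so it is accurate for all of $\mathcal M$ at once. Its additive term pays only for the common shift. The lower bound uses only differences between players. It therefore also applies to the datamodels that Li and Yu (2024, Theorem 2) identify with probabilistic values up to a shift.

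### 4.1 The Memory of Three Families

**Proposition 1.** *For every $\eta>0$,*
$$\tfrac34\Big\lfloor\frac n{2+8\eta^2}\Big\rfloor\le R(\Delta,\eta)\le\min\Big\{n,\frac{18n}{\eta^2}\Big\}.$$
*Consequently $B(\Delta,\epsilon)=\Theta(n^2\log\frac1\epsilon)$.*

OFA's table can be rounded to $O(n^2\log\frac n\epsilon)$ bits. It is thus optimal up to a constant factor whenever $\epsilon$ is polynomially small in $n$.

Semi-values average over neighbouring sizes, which makes them cheaper. The averaging leaves about $\sqrt n$ dimensions at constant accuracy, and more become visible as the accuracy improves.

**Proposition 2.** *We have $R(\mathcal S,\eta)=\Theta(\sqrt{n\log(2/\eta)})$ for $e^{-n}\le\eta\le1$. For $\eta\ge1$,*
$$\tfrac34\Big\lfloor\frac{\sqrt n}{60\eta}\Big\rfloor\le R(\mathcal S,\eta)=O\Big(\frac{\sqrt n}\eta+\log n\Big).$$
*Consequently $B(\mathcal S,\epsilon)=\Theta(n^{3/2}\log^{3/2}\frac1\epsilon)$ for $\epsilon\ge e^{-n}$. The same statements hold for the weighted Banzhaf values with $0<a<1$, and for the Beta Shapley values with $\alpha,\beta\ge1$.*

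**Proposition 3.** *For semi-values of density at most $2$,*
$$B(\mathcal D,\epsilon)=\begin{cases}\Theta(n/\epsilon^2),& n^{-1/4}\le\epsilon\le\epsilon_0,\\[3pt] \Theta\big(n^{3/2}\log^{3/2}\frac2{\epsilon n^{1/4}}\big),& e^{-n}\le\epsilon\le n^{-1/4}.\end{cases}$$

At fixed accuracy, $\mathcal D$ is thus the only one of the three families that fits in linear space.

### 4.2 One-For-All Estimators with Small Memory

The upper bound in Theorem 1 is a covering argument and is not efficient. For $\mathcal S$ and $\mathcal D$, simple estimators come close to it throughout their execution.

Put $a(\theta)=\sin^2(\theta/2)$ and expand
$$\mathrm{bin}_{n-1,s-1}(a(\theta))=\sum_{j=0}^{n-1}h_{s,j}\cos j\theta .$$
For each $s$, a discrete cosine transform computes these coefficients in $O(n)$ space. Algorithm 1 builds OFA's table one size at a time and keeps only its low frequencies.

> **Algorithm 1: Compressed OFA**
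>
> 1. Draw the number of samples of each size according to OFA's sampling vector. Set $Y_0,\dots,Y_{k-1}\in\mathbb R^n$ to zero.
> 2. For $s=0,1,\dots,n$:
>    - Compute OFA's entries $\hat\phi^\pm_{\cdot,s}$ for size $s$.
>    - If $s\ge1$, add $h_{s,j}(\hat\phi^+_{\cdot,s}-\hat\phi^-_{\cdot,s-1})$ to each $Y_j$, and discard the entries for size $s-1$.
> 3. Given $\mu$, return $\sum_{j<k}Y_j\int\cos(j\arccos(1-2a))\,d\mu(a)$.

**Proposition 4.** *Let $k=\min\{n,\lceil\sqrt{2n\ln(4n^{3/2}/\epsilon)}\rceil\}$. Then Algorithm 1 stores $O(n^{3/2}\sqrt{\log(n/\epsilon)})$ numbers. On every run and for every semi-value, its output is within $\epsilon$ of OFA's output on the same coalitions.*

For $\mathcal D$, it is better to keep the sample itself. The next statement follows from the unbiased form of OFA given by Li, Yu and Low (2026).

**Proposition 5.** *There is an $\epsilon$-summary for $\mathcal D$ whose encoder makes $O(n/\epsilon^2)$ evaluations and writes one bit for each, plus $O(\log\frac1\epsilon)$ further bits.*

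By Proposition 3, no other encoding saves more than a constant factor when $\epsilon\ge n^{-1/4}$.

### 4.3 A Trade-off between Memory and New Evaluations

In the lower bound, $t$ new evaluations amount to relaxing the accuracy to
$$\epsilon_t=\epsilon\sqrt{1+10t/n}.$$

**Theorem 2.** *Let $n\ge10$, and let $1\le k\le n/2$ satisfy $\binom nk\ge12n^2/\epsilon^2$. For every nonempty $\mathcal M\subseteq\Delta$ and every $t\ge0$,*
$$B(\mathcal M,\epsilon,t)\ge\frac n{18}\sum_{i\ge0}\big(R(\mathcal M,2^i\cdot320\epsilon_t)-2k+2\big)_+ .$$

**Corollary 1.** *There is an absolute constant $c>0$ such that the following hold for $1/n\le\epsilon\le\epsilon_0$.*

1. *For $t\le n/\epsilon$, both $B(\Delta,\epsilon,t)$ and $B(\mathcal S,\epsilon,t)$ have the same order as for $t=0$.*
2. *For $1\le t\le cn^2/\epsilon^2$,*
$$B(\Delta,\epsilon,t)=\Omega\Big(\min\Big\{n^2,\frac{n^3}{\epsilon^2t}\Big\}\Big),\qquad B(\mathcal S,\epsilon,t)=\Omega\Big(\min\Big\{n^{3/2},\frac{n^2}{\epsilon\sqrt t}\Big\}\Big).$$
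*Both bounds are tight up to a factor $O(\log^2\frac n\epsilon)$.*
3. *The values WB-$a$ with $a\in[\frac12,\frac34]$ need no summary if $t\ge16n/\epsilon^2$, and need $\Omega(n^{3/2})$ bits if $t\le cn/\epsilon^2$.*

For the last family, a summary of $o(n^{3/2})$ bits saves at most a constant factor over estimating from scratch.

## 5 Conclusion

The memory of one-for-all estimation is governed by the number of dimensions that the values of one game can occupy, summed over scales. OFA's quadratic table is necessary for its full scope. For semi-values it can be reduced to about $n^{3/2}$ numbers and no further. Our results are worst-case statements over bounded games, and we have neither optimized the constants nor run experiments. The logarithmic gap in part 2 of Corollary 1 remains open.

## A Proof of Theorem 1

### A.1 The Upper Bound

**Lemma 1.** *For $N\le n$ and complex $\theta$ with imaginary part $y$,*
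$$\sum_x|\mathrm{bin}_{N,x}(a(\theta))|\le e^{ny^2/2}.$$
*If $\psi_1,\dots,\psi_n$ are vectors of norm at most $K$, then*
$$\sum_s\mathrm{bin}_{n-1,s-1}(a(\theta))\,\psi_s=\sum_{j=0}^{n-1}Y_j\cos j\theta\quad\text{with}\quad\|Y_j\|\le2Ke^{-j^2/(2n)}.$$

*Proof.* The first claim follows from $|a(\theta)|+|1-a(\theta)|=\cosh y\le e^{y^2/2}$. The sum $H(\theta)$ in the second claim is a polynomial of degree below $n$ in $\cos\theta$. For $j\ge1$ we have $Y_j=\frac1\pi\int_{-\pi}^{\pi}H(\theta)e^{\mathrm ij\theta}d\theta$, and for $j=0$ half of this. Move the contour to $y=j/n$ and apply the first claim. ∎

Let $\mathcal C$ be the set of $n\times(n-1)$ matrices whose columns have norm at most $1$. On matrices with $n-1$ columns, use the seminorm $\|C\|_{\mathcal M}=\sup_{m\in\mathcal M}\|Cg(m)\|$.

We claim that a subset of $\mathcal C$ of diameter at most $r$ splits into at most $2^{11nk}$ parts of diameter at most $r/2$, where $k=R(\mathcal M,r/32)$.

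Fix $C_0$ in the subset. For any member $C$, the columns of $(C-C_0)/2$ form a configuration. Hence there is an $n\times k$ matrix $V$ with orthonormal columns such that $Y=V^\top(C-C_0)$ satisfies
$$\|C-C_0-VY\|_{\mathcal M}\le r/16,\qquad \|Y\|_{\mathcal M}\le r.$$
By the volume argument, a seminorm ball of radius $r$ in dimension $q$ contains an $r/16$-net of at most $33^q$ points. Round $V$ to $V'$ in such a net of the operator-norm unit ball. Round $Y$ to $Y'$ in such a net of the $\|\cdot\|_{\mathcal M}$-ball of radius $r$. Then
$$\|C-C_0-V'Y'\|_{\mathcal M}\le 3r/16 .$$
There are at most $33^{2nk}\le2^{11nk}$ pairs $(V',Y')$, and grouping by this pair proves the claim.

Apply the claim with $r=2^i\epsilon$, for $i$ decreasing to $0$ from a value at which $r$ exceeds the diameter of $\mathcal C$. This splits $\mathcal C$ into at most $2^{11nW(\mathcal M,\epsilon/32)}$ parts of diameter at most $\epsilon/2$. The encoder names the part that contains $(c_s(U))_s$. The decoder then knows the sum in (1) within $\epsilon/2$, for all $m\in\mathcal M$.

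It remains to encode the shift $\bar\phi^m$ within $\epsilon/(4\sqrt n)$. Rounding $u_0,\dots,u_n$ does this with $O(n\log\frac n\epsilon)$ bits. For semi-values it suffices to treat every WB-$a$. Apply Lemma 1 with $\psi_s=u_s-u_{s-1}$ and $K=2$. It is then enough to keep $O(\sqrt{n\log(n/\epsilon)})$ coefficients, with $O(\log\frac n\epsilon)$ bits each. ∎

### A.2 The Lower Bound

Let $d=\lfloor n/2\rfloor\ge0.45n$. Define $D:\mathbb R^n\to\mathbb R^d$ by $(D\phi)_l=(\phi_{2l-1}-\phi_{2l})/\sqrt2$. This map is a contraction, and $D\mathbf 1=0$.

The first lemma shows that a bounded game can realize a prescribed vector *exactly*, which is needed when $\epsilon$ is small.

**Lemma 2.** *Let $1\le s\le n-1$, and let $y\in\mathbb R^d$ satisfy $\|y\|\le\frac13$ and $\|y\|_\infty\le\sigma_s/2$. Then there is a function $F$ from the coalitions of size $s$ to $[-1,1]$ with $Dc_s(F)=y$.*

*Proof.* Put $z_S=Dx_S/\sigma_s$. The attainable vectors $\mathbb E[F(S)z_S]$ form a compact convex set with support function $w\mapsto\mathbb E|\langle w,z_S\rangle|$. It suffices to show that this function is at least $\sum_l|w_ly_l|$.

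Let $\chi_l$ indicate that $S$ contains exactly one of the players $2l-1$ and $2l$. Its mean is $p=2\sigma_s^2$. Given $\chi$, the coordinates of $z_S$ are $\pm\chi_l/\sqrt p$ with independent fair signs. Write $\circ$ for the entrywise product. Khintchine's inequality gives
$$\mathbb E|\langle w,z_S\rangle|\ge\mathbb E\|w\circ\chi\|/\sqrt{3p}.$$
For $l'\ne l$, the inequality $(s-1)(n-s-1)\le s(n-s)(n-2)^2/n^2$ gives
$$P(\chi_{l'}=1\mid\chi_l=1)=\frac{2(s-1)(n-s-1)}{(n-2)(n-3)}\le\frac{3p}2 .$$
Therefore $\mathbb E[\|y\circ\chi\|^2\mid\chi_l=1]\le p/8+p/6\le p/3$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\|w\circ\chi\|\ge\sum_{l:\,y_l\ne0}|w_ly_l|\;p\;\mathbb E\big[\|y\circ\chi\|^{-1}\,\big|\,\chi_l=1\big]\ge\sqrt{3p}\sum_l|w_ly_l|.\qquad∎$$

**Lemma 3.** *Fix a configuration $(c_s)$ in $\mathbb R^K$, and let $G$ be a $d\times K$ standard Gaussian matrix. There is an event $\mathcal G$ of probability at least $e^{-n/10}$ on which some game $F_G$ satisfies*
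$$D\phi^m(F_G)=\frac{Gv(m)}{8\sqrt n}\qquad\text{for all }m.$$
*This game vanishes on the sizes $0$ and $n$, and on every size $s$ with $c_s=0$.*

*Proof.* Let $\mathcal G$ be the event that all the vectors $y_s=Gc_s/(8\sqrt n)$ meet the hypotheses of Lemma 2.

We have $n\sigma_s^2\ge\min(s,n-s)/2$. A given row of $G$ therefore violates one of the sup-norm conditions with probability at most
$$\sum_s2e^{-4\min(s,n-s)}\le\frac4{e^4-1}<0.08 .$$
The rows are independent, so all these conditions hold with probability at least $0.92^{n/2}\ge e^{-n/20}$. Next, $\mathbb Ee^{\|Gc_s\|^2/4}\le2^{d/2}$. So one of the Euclidean conditions fails with probability at most $n2^{d/2}e^{-16n/9}\le e^{-n}$. Thus $P(\mathcal G)\ge e^{-n/20}-e^{-n}\ge e^{-n/10}$.

On each size, take the solution of least Euclidean norm in Lemma 2. The claim follows from (1). ∎

Different scales in $W$ may need different configurations. The next lemma merges them.

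**Lemma 4.** *Let $R_0\ge R_1\ge\cdots$ be nonnegative integers, finitely many of them nonzero, with $J=R_0\ge1$. Suppose that for each $i$ with $R_i\ge1$, some configuration has no subspace of dimension below $R_i$ within $2^{i+1}\eta$ of all its points. Then there are a configuration, points $v_j=v(m^{(j)})$ with $m^{(j)}\in\mathcal M$, and positive integers $r_1,\dots,r_J$ such that*
$$\sum_jr_j=\sum_iR_i,\qquad \ell_j:=\operatorname{dist}\big(v_j,\operatorname{span}(v_1,\dots,v_{j-1})\big)\ge2^{r_j/2}\eta .$$
*The new configuration vanishes at every size where all the given ones vanish.*

*Proof.* Scale the $i$-th configuration by $2^{-(i+1)/2}$ and take the orthogonal direct sum. This is a configuration, because $\sum_i2^{-(i+1)}\le1$. Let $E$ be a subspace of dimension below $R_i$. Projecting onto the $i$-th summand shows that some point is at distance more than $2^{(i+1)/2}\eta$ from $E$.

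Let $r_j=\#\{i:R_i\ge j\}$. Choose the $v_j$ in order, using $i=r_j-1$ and $E=\operatorname{span}(v_1,\dots,v_{j-1})$. ∎

We state the counting step in a form that also covers $t>0$.

**Lemma 5.** *Let $0<\lambda\le1$, and take the output of Lemma 4 with $\eta=160\epsilon/\lambda$. Suppose that a random matrix $G$ and a random game $U$ have the following properties.*

*(a) For each $j$, the vector $D\phi^{m^{(j)}}(U)$ is within $\epsilon$ of $\lambda Gv_j/(8\sqrt n)$ with probability at least $5/6$.*

*(b) For every deterministic procedure making at most $Jt$ evaluations, there is a law $Q$ under which $G$ is standard Gaussian and independent of the transcript. The true law of $G$ and the transcript has a density $\Lambda$ with respect to $Q$, and $\mathbb E_Q\Lambda^2\le e^{n(J+1)/10}$.*

*Then $B(\mathcal M,\epsilon,t)\ge\frac n{18}\sum_jr_j$.*

*Proof.* Consider a $b$-bit summary, with all its randomness placed in the seed, and fix the seed. For each string $z\in\{0,1\}^b$, run the decoder on $z$ for $m^{(1)},\dots,m^{(J)}$. Let $E_{z,j}$ be the event that the $j$-th output satisfies
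$$\big\|D\hat\phi-\lambda Gv_j/(8\sqrt n)\big\|\le2\epsilon .$$
Put $w_j=d(2+r_j/2)$ and $X_z=\sum_jw_j\mathbb 1[E_{z,j}]$.

For fixed $z$, the $J$ runs form a procedure as in (b). Under $Q$, condition on the transcript and on $Gv_1,\dots,Gv_{j-1}$. This determines all outputs and the events $E_{z,1},\dots,E_{z,j-1}$. It leaves $Gv_j$ Gaussian with covariance $\ell_j^2I_d$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$, so the conditional probability of $E_{z,j}$ is at most
$$\Big(\frac{16\epsilon\sqrt{en/d}}{\lambda\ell_j}\Big)^d\le\Big(\frac{40\epsilon}{\lambda\ell_j}\Big)^d\le2^{-w_j}.$$
Hence $\mathbb E_Q2^{X_z}\le2^J$. By the Cauchy–Schwarz inequality, under the true law,
$$\mathbb E\,2^{X_z/2}\le\big(2^Je^{n(J+1)/10}\big)^{1/2}.$$

Let $X$ be $X_z$ at the string that the encoder actually writes. Then $2^{\mathbb EX/2}\le\sum_z\mathbb E\,2^{X_z/2}$ by Jensen's inequality. Since $n\ge10$,
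$$\mathbb EX\le2b+J+\tfrac{n(J+1)}{10}\log_2e\le2b+0.39\,nJ\le2b+dJ.$$

Now average over the seed. By (a) and the guarantee of the summary, each event counted by $X$ has probability at least $\frac12$. So $\mathbb EX\ge dJ+\frac d4\sum_jr_j$. Comparing the two bounds gives $b\ge\frac d8\sum_jr_j\ge\frac n{18}\sum_jr_j$. ∎

To prove the lower bound of Theorem 1, take $\lambda=1$, $t=0$ and $R_i=R(\mathcal M,2^i\cdot320\epsilon)$. We may assume $R_0\ge1$. Apply Lemma 4, and then Lemma 3 to the resulting configuration. Draw $G$ conditioned on $\mathcal G$ and let $U=F_G$. Property (a) holds with zero error. Property (b) holds with $\Lambda=\mathbb 1[\mathcal G]/Q(\mathcal G)$. Lemma 5 gives the bound. ∎

## B Proofs of Propositions

In Propositions 1–3, the rates for $B$ follow from Theorem 1 by summing the bounds on $R$ over dyadic scales. We repeatedly use that orthonormal vectors $e_1,\dots,e_J$ and any subspace $E$ satisfy
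$$\sum_j\operatorname{dist}(e_j,E)^2\ge J-\dim E.\tag{2}$$
In particular, $\dim E\ge3J/4$ if every $e_j$ is within $\frac12$ of $E$.

### B.1 Proof of Proposition 1

For every $\kappa>0$, the definition of $g_s$ gives
$$\sum_{s:\,\min(s,n-s)\ge\kappa}g_s(m)\le3\sqrt{n/\kappa}.\tag{3}$$
Take $\kappa=9n/\eta^2$. At most $2\kappa$ sizes are omitted from (3), and their vectors $c_s$ span a subspace within $\eta$ of all points. This proves the upper bound.

For the lower bound, let $c_s=e_s$ for even $s$ and $c_s=0$ for odd $s$. If $m$ puts all its mass on an even $s<n$, then $v(m)$ is a multiple of $e_s$ of length at least $\sqrt{(n-s)/s}$. This length is at least $2\eta$ when $s\le n/(1+4\eta^2)$. Now apply (2). ∎

### B.2 Two Lemmas on Weighted Banzhaf Values

From now on, $N=n-2$. Direct substitution gives
$$g_s(\text{WB-}a)=\frac{\mathrm{bin}_{N,s-1}(a)}{\sigma_s},\qquad a(1-a)\,\mathrm{bin}_{N,s-1}(a)=\sigma_s^2\,\mathrm{bin}_{n,s}(a).\tag{4}$$
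For a fixed configuration, let $\Phi(\theta)$ be the point of WB-$a(\theta)$, and let $\Psi(\theta)=\frac12\sin\theta\cdot\Phi(\theta)$. Both are entire functions of $\theta$.

We have $\sigma_s^{-1}\le\sqrt n$ and $\frac14\sin^2\theta=a(1-a)$. Write $y$ for the imaginary part of $\theta$. Then (4), Lemma 1 and the Cauchy–Schwarz inequality give
$$\|\Phi(\theta)\|\le\sqrt n\,e^{ny^2/2},\qquad\|\Psi(\theta)\|\le\sum_s\big|\mathrm{bin}_{N,s-1}(a)\,\mathrm{bin}_{n,s}(a)\big|^{1/2}\le e^{ny^2/2}.\tag{5}$$
For $0<a<1$, the same calculation shows that $\sum_sg_s(\text{WB-}a)\le(a(1-a))^{-1/2}$.

**Lemma 6.** *Let $L\ge1$ and $0<\delta\le1$. On any real interval of length at most $\rho=\sqrt{L/n}$, the curve $\Psi$ stays within $\delta$ of a subspace of dimension $O(L+\log\frac1\delta)$. The same holds for $\Phi/\sqrt n$.*

*Proof.* By (5), either function is bounded by $e^{L/2}$ on the disc of radius $\rho$ about the midpoint of the interval. By Cauchy's estimates, its first $q$ Taylor terms approximate it on the interval within $2^{1-q}e^{L/2}$. Take the span of their coefficients, which are real vectors. ∎

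For the lower bounds, take disjoint sets $I_1,\dots,I_J\subseteq\{0,\dots,N\}$. Put $c_{x+1}=\sigma_{x+1}e_k$ for $x\in I_k$, and set all other $c_s$ to zero. By (4), the point of WB-$a$ is then
$$A(a)=\big(P(X\in I_k)\big)_{k\le J},\qquad X\sim\mathrm{Binomial}(N,a).\tag{6}$$
The next lemma handles windows narrower than the standard deviation of $X$.

**Lemma 7.** *Let $J$ be even with $\sqrt N\le J\le N/24$, and put $L=J^2/N$. There are sets $I_k$ and parameters $a_1,\dots,a_J\in[\frac12,\frac34]$, spaced at least $1/(6J)$ apart, such that*
$$\sum_j\operatorname{dist}(A(a_j),E)^2\ge J\zeta^2\quad\text{whenever }\dim E\le J/2 .$$
*Here $\zeta=e^{-CL}$ for an absolute constant $C>0$.*

*Proof.* Define $a_j$ by $a_j/(1-a_j)=e^{j/J}$. These parameters have the stated range and spacing. Let $I_j$ consist of the integers within $N/(24J)$ of $Na_j$. If $j<k$, $x_j\in I_j$ and $x_k\in I_k$, then $x_k-x_j\ge(k-j)N/(12J)$.

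Since $\mathrm{bin}_{N,x}(a_j)=\binom Nx(1-a_j)^N(e^{x/J})^j$, Vandermonde's formula gives
$$\det\big[\mathrm{bin}_{N,x_k}(a_j)\big]_{j,k}=\prod_k\mathrm{bin}_{N,x_k}(a_k)\prod_{j<k}\big(1-e^{-(x_k-x_j)/J}\big).$$
With $\tau=1/(12L)$, we have
$$-\sum_{l\ge1}\ln(1-e^{-\tau l})=\sum_{r\ge1}\frac1{r(e^{\tau r}-1)}\le\frac{\pi^2}{6\tau}\le20L.$$
So the product over $j<k$ is at least $e^{-20LJ}$.

Let $\mathbf A$ be the matrix with rows $A(a_j)$. Summing over $x_k\in I_k$, by multilinearity in the columns,
$$\det\mathbf A\ge e^{-20LJ}\prod_k\mathbf A_{kk}.$$
The set $I_k$ contains at least $N/(24J)$ integers, all within $\sqrt N$ of $Na_k$. By Stirling's formula, each has probability $\Omega(N^{-1/2})$ under $\mathrm{Binomial}(N,a_k)$. Thus $\mathbf A_{kk}=\Omega(L^{-1/2})$, and $\det\mathbf A\ge e^{-O(LJ)}$.

Suppose now that the squared distances to $E$ sum to $J\gamma^2$. The rows of $\mathbf A$ have norm at most $1$, so its largest $J/2$ singular values have mean square at most $2$. By the Eckart–Young theorem, the others have mean square at most $2\gamma^2$. The AM–GM inequality gives $\det\mathbf A\le(2\gamma)^{J/2}$, and hence $\gamma\ge e^{-O(L)}$. ∎

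### B.3 Proof of Proposition 2

Distance to a subspace is convex and continuous. Every semi-value is a mixture of weighted Banzhaf values, and every WB-$a$ is a limit of Beta Shapley values with $\alpha,\beta\ge1$. So the three families have the same $R$, and it suffices to study $\Phi$ on $[0,\pi]$.

*Upper bounds.* By (5), $R=0$ for $\eta\ge\sqrt n$. For smaller $\eta$, put $L=\max\{1,\ln(1/\eta)\}$. If $L>n$, then $R\le n\le\sqrt{nL}$, so assume $L\le n$.

Split $[0,\pi/2]$ into $M=\lceil\frac\pi2\sqrt{n/L}\rceil$ equal intervals, numbered from $0$. The other half of $[0,\pi]$ is treated in the same way. On interval $0$, apply Lemma 6 to $\Phi/\sqrt n$ with $\delta=\eta/\sqrt n$. This uses $O(L+\log n)$ dimensions.

On interval $j\ge1$, we have $\frac12\sin\theta\ge j/(2M)$. If $j\ge2M/\eta$, then $\|\Phi\|\le\eta$ there, and no dimension is needed. Otherwise, apply Lemma 6 to $\Psi$ with $\delta=\eta j/(2M)$.

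Since $\sum_{1\le j<x}\ln(x/j)\le x$, the total dimension is $O(\sqrt{nL})$ for every $\eta\le1$, and $O(\sqrt n/\eta+\log n)$ for $\eta\ge1$.

*Lower bound for $\eta\ge1$.* Let $J=\lfloor\sqrt n/(60\eta)\rfloor$, and assume $J\ge1$. For $j\le J$, put
$$a_j=100j^2/N,\qquad I_j=\{x:(10j-5)^2\le x<(10j+5)^2\}.$$
By Chebyshev's inequality, $\mathrm{Binomial}(N,a_j)$ misses $I_j$ with probability below $1/50$. So $\|A(a_j)-e_j\|\le1/25$.

On these sets $\sigma_{x+1}\le15J/\sqrt n$. The configuration in (6) may therefore be multiplied by $\sqrt n/(15J)\ge4\eta$. A subspace within $\eta$ of the resulting points is within $\frac14+\frac1{25}<\frac12$ of every $e_j$. Now apply (2).

*Lower bound for $e^{-n}\le\eta\le1$.* If $\eta$ exceeds a small absolute constant, use $R(\mathcal S,\eta)\ge R(\mathcal S,1)=\Omega(\sqrt n)$. Otherwise, take the largest even
$$J\le\min\big\{N/24,\ \sqrt{N\ln(1/\eta)/(2C)}\big\}.$$
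Then $J\ge\sqrt N$ and $\zeta>\eta$. Lemma 7 gives $R>J/2=\Omega(\sqrt{n\log(1/\eta)})$. ∎

### B.4 Proof of Proposition 3

*Upper bounds.* The point of a density $f\le2$ is $\int_0^\pi f(a(\theta))\Psi(\theta)\,d\theta$. By (5), the matrix $\int_0^\pi\Psi\Psi^\top d\theta$ has trace at most $\pi$. Its $(k+1)$-st eigenvalue is therefore at most $\pi/(k+1)$. By the Cauchy–Schwarz inequality, every point is within $2\pi/\sqrt{k+1}$ of the span of its top $k$ eigenvectors. Hence
$$R(\mathcal D,\eta)\le4\pi^2/\eta^2 .$$

For $\eta\le n^{-1/4}$, put $\delta=\eta n^{1/4}/(2\pi)$ and $L=\ln(1/\delta)$. As before, we may assume $L\le n$. Applying Lemma 6 on $O(\sqrt{n/L})$ intervals gives a subspace of dimension $O(\sqrt{nL})$ within $\delta$ of the whole curve $\Psi$. Apply the eigenvalue argument to the component of $\Psi$ orthogonal to this subspace. It shows that $4\pi^2\delta^2/\eta^2=\sqrt n$ further dimensions suffice. Thus
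$$R(\mathcal D,\eta)=O\Big(\sqrt{n\log\tfrac2{\eta n^{1/4}}}\Big).\tag{7}$$

*Lower bounds.* Let $\Gamma_1,\dots,\Gamma_J\subseteq[0,1]$ be disjoint intervals of length $w$, and let $\bar A_j$ be the average of (6) over $\Gamma_j$. For any signs $\xi_j$, the function
$$1+\tfrac12\sum_j\xi_j(\mathbb 1_{\Gamma_j}-w)$$
is a probability density bounded by $2$. Its point is $\frac w2\sum_j\xi_j\bar A_j$ plus a multiple of the point of the uniform density.

Suppose $R(\mathcal D,\eta)\le J/2-1$. Add the point of the uniform density to the approximating subspace, obtaining $E$ with $\dim E\le J/2$. Averaging the squared distance to $E$ over the signs gives
$$\eta^2\ge\frac{w^2}4\sum_j\operatorname{dist}(\bar A_j,E)^2.\tag{8}$$

First let $J\le\sqrt{N/32}$. Take $I_j=\{x:\frac{j-1}J\le\frac xN<\frac jJ\}$, and let $\Gamma_j$ be the middle half of $[\frac{j-1}J,\frac jJ]$. Chebyshev's inequality gives $\|\bar A_j-e_j\|\le\frac14$. By (2) and (8),
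$$\eta\ge\frac1{4J}\Big(\sqrt{J/2}-\frac{\sqrt J}4\Big)\ge\frac1{9\sqrt J}.$$
This is false if $J<1/(81\eta^2)$. Hence $R(\mathcal D,\eta)=\Omega(\min\{\eta^{-2},\sqrt n\})$ for all $\eta$ below an absolute constant.

Next take the setting of Lemma 7, with $w=\zeta/(6J)$ and $\Gamma_j=(a_j-w,a_j]$. For $a\in[\frac14,\frac34]$,
$$\|A'(a)\|\le\frac{\mathbb E|X-Na|}{a(1-a)}\le3\sqrt N .$$
So $\|\bar A_j-A(a_j)\|\le\zeta/2$. Lemma 7 and (8) now give
$$\eta\ge\frac{\zeta^2}{24\sqrt J}\ge n^{-1/4}e^{-O(J^2/N)}.$$
Suppose that $\eta\ge e^{-n}$ and that $\eta n^{1/4}$ is below a small absolute constant. Then this inequality fails for an admissible $J$ of order $\sqrt{n\log(1/(\eta n^{1/4}))}$. Together with the previous paragraph, this shows that (7) is tight for $e^{-n}\le\eta\le n^{-1/4}$. ∎

### B.5 Proof of Proposition 4

Processing the samples in order of size does not change OFA's table. The entries of that table lie in $[-1,1]$, so $\psi_s=\hat\phi^+_{\cdot,s}-\hat\phi^-_{\cdot,s-1}$ has norm at most $2\sqrt n$.

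OFA's estimate of WB-$a(\theta)$ is the sum in Lemma 1, and Algorithm 1 keeps its terms with $j<k$. The omitted terms have total norm at most $4n^{3/2}e^{-k^2/(2n)}\le\epsilon$ if $k<n$, and there are none if $k=n$. Integrating against $\mu$ preserves this bound. ∎

### B.6 Proof of Proposition 5

Use the seed to draw $T$ independent coalitions. Each has size $s\in[n-1]$ with probability $q_s=1/(Z\sqrt{s(n-s)})$, where the normalizing constant satisfies $Z<\pi$, and is uniform given its size. For each coalition $S$, store a random sign $\xi$ with mean $U(S)$. Also store $U(\emptyset)$ and $U([n])$ within $\epsilon/8$.

The decoder regenerates the coalitions and averages
$$\xi\,\frac n{q_s}\Big(\frac{m_s}s\mathbf 1_S-\frac{m_{s+1}}{n-s}(\mathbf 1-\mathbf 1_S)\Big).$$
This vector has mean $\phi^m-(m_nU([n])-m_1U(\emptyset))\mathbf 1$. On $\mathcal D$ we have $m_s\le2/n$, so its squared norm is at most $4\pi^2n$. For $T=\lceil48\pi^2n/\epsilon^2\rceil$, the average has error below $\epsilon/2$ with probability at least $\frac23$. The two stored utilities supply the remaining term within $\epsilon/2$. ∎

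## C Proof of Theorem 2

Put $\lambda=(1+10t/n)^{-1/2}$ and $\eta=160\epsilon/\lambda$. Let $R_i$ be the $i$-th summand in the theorem, and assume $R_0\ge1$.

Call the sizes in $[k,n-k]$ *inner*. Take a configuration that attains $R(\mathcal M,2^{i+1}\eta)$, and set its $2k-2$ vectors at the other sizes to zero. This lowers the required dimension by at most $2k-2$, since those vectors could be added to the subspace. So Lemma 4 applies to the $R_i$ and yields a configuration supported on the inner sizes.

Draw $G$ conditioned on the event $\mathcal G$ of Lemma 3. Given $G$, let the utilities on inner sizes be independent signs with means $\lambda F_G(S)$. Let $U=0$ on all other sizes. We check the two properties in Lemma 5.

For (a), the vector $D\phi^m(U)$ has conditional mean $\lambda Gv(m)/(8\sqrt n)$. The average of $\|Dx_S/\sigma_s\|^2$ over the coalitions of size $s$ is $d$. By independence, the expected squared deviation is at most
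$$\sum_{s=k}^{n-k}\frac{g_s(m)^2\,d}{\binom ns}\le\frac{2n^2}{\binom nk}\le\frac{\epsilon^2}6 .$$
Markov's inequality gives (a).

For (b), let $Q$ make $G$ standard Gaussian and the inner utilities independent fair signs, independent of $G$. Then
$$\Lambda=\frac{\mathbb 1[\mathcal G]}{Q(\mathcal G)}\prod_S\big(1+\lambda F_G(S)U(S)\big),$$
where $S$ ranges over the distinct inner coalitions evaluated. Given $G$ and the earlier answers, each factor has second moment at most $1+\lambda^2$ under $Q$. Since $\lambda^2t\le n/10$,
$$\mathbb E_Q\Lambda^2\le e^{n/10}(1+\lambda^2)^{Jt}\le e^{n(J+1)/10}.$$
Lemma 5 completes the proof. ∎

### Proof of Corollary 1

*Lower bounds.* For $\epsilon\ge1/n$ and large $n$, Theorem 2 applies with $k=5$. Subtracting $2k-2=8$ at most halves any term with $R\ge16$.

For part 1, we have $\epsilon_t\le\sqrt{11\epsilon}$. Sum the bounds of Propositions 1 and 2 over the scales up to $1$.

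For part 2, keep only the term $i=0$. We have $1+\epsilon_t^2=\Theta(1+\epsilon^2t/n)$. For small $c$, Propositions 1 and 2 give both $R\ge16$ and the stated rates.

For part 3, apply Lemma 7 with the least even $J\ge\sqrt N$. It gives $R>\sqrt N/2$ for this family at every scale below an absolute constant. The scale $320\epsilon_t$ is below that constant when $c$ and $\epsilon_0$ are small.

*Upper bounds.* For part 3, include each player in $S$ independently with probability $a$. The vector $U(S)(\mathbf 1_S-a\mathbf 1)/(a(1-a))$ is unbiased for WB-$a$ and has second moment at most $16n/3$. Averaging $t\ge16n/\epsilon^2$ copies suffices.

For parts 1 and 2, the summaries with $t=0$ remain available. It remains to match the second term in each minimum. Put $\kappa=\lceil108n^2/(\epsilon^2t)\rceil$, and store the shift as in Appendix A.1, with error at most $\epsilon/4$ in norm.

Consider a sum $\sum_s\tilde g_sc_s(U)$ with nonnegative weights of total $\gamma\le3\sqrt{n/\kappa}$. Draw $s$ in proportion to $\tilde g_s$ and then a uniform $S$ of size $s$. The vector $\gamma U(S)x_S/\sigma_s$ is unbiased for this sum and has squared norm at most $9n^2/\kappa$. So $t$ new evaluations estimate the sum with error below $\epsilon/2$, with probability at least $\frac23$.

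For $\Delta$, inequality (3) lets us estimate in this way the part of (1) with $\min(s,n-s)\ge\kappa$. Store the other $c_s(U)$ within $\epsilon/(8\sqrt n)$, which adds error at most $\epsilon/4$. This takes $O(\kappa n\log\frac n\epsilon)$ bits.

For $\mathcal S$, the remark after (5) lets us estimate in this way the part of $\mu$ on which $a(1-a)\ge\kappa/n$. The remaining angles $\theta$ lie within $\pi\sqrt{\kappa/n}$ of $0$ or $\pi$, so $O(\sqrt\kappa)$ intervals of length $n^{-1/2}$ cover them. On each interval, the Taylor polynomial from Lemma 6 with $O(\log\frac n\epsilon)$ terms approximates $\Phi$ within $\epsilon/8$. In the rescaled variable $\sqrt n\,\theta$, its coefficients have norm $O(\sqrt n)$. Rounding each to $O(n\log\frac n\epsilon)$ bits therefore adds error at most $\epsilon/8$. The total is $O(n\sqrt\kappa\log^2\frac n\epsilon)$ bits, as required. ∎
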